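# Exact worst-case step lengths for sampled-data MPC with prescribed performance at relative degree one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennstädt, Lanza and Worthmann proposed a sampled-data model predictive control (MPC) scheme without terminal conditions that keeps the tracking error of a relative-degree-one system in a funnel. They asked how their bound on the step length can be improved, and how a prescribed input bound can be respected. We answer both questions for Lipschitz systems with given bounds on the drift and on the positive definite input gain. As an explicit function of the input bound, we give a step length up to which the scheme is recursively feasible for all such systems, stage costs and horizons. For a constant funnel $\psi$ and zero reference it is optimal: beyond it, one system and one quadratic cost with a large input weight defeat every horizon. With at least two inputs and a sufficiently large input bound, the limit is $\psi g_{\min}^2/(f_{\max}g_{\max}^2)$. For zero initial error, a terminal constraint raises this limit by the factor $2g_{\max}/g_{\min}$, and no step input does better in the worst case.

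## I. Introduction

Model predictive control (MPC) computes its input from a sequence of finite-horizon optimal control problems (OCPs), all of which must be solvable. The classical way to ensure this is a terminal constraint [2]. Funnel MPC [3], [4] relies instead on the structure that underlies funnel control [5]. For systems with relative degree one, it keeps the tracking error within prescribed bounds without terminal conditions and with an arbitrary horizon.

Dennstädt, Lanza and Worthmann [1] carried this guarantee over to piecewise constant inputs. They use the model-free sampled-data controller of [6] as a feasible candidate and inherit its bounds on step length and input size. They call these bounds conservative, and they leave open how to improve them and how to accommodate an input bound fixed in advance.

Sufficient sampling conditions for higher-order systems are given in [7, Ch. 5]. Event-triggered funnel control and Euler discretizations of funnel-controlled systems are studied in [8] and [9]. Inter-sample constraints are handled by barrier functions in [10] and by invariant sets for held inputs in [11]. To our knowledge, the largest admissible step length for the scheme of [1] has not been determined.

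In this paper, we determine it for Lipschitz systems with $m$ inputs. Consider a constant funnel $\psi$ and zero reference, and let $\gamma=g_{\max}/g_{\min}$ be the ratio of the gain bounds. The table lists step lengths in units of $\psi/f_{\max}$ for an input bound $u_{\max}\ge 2f_{\max}/g_{\min}$. The first row needs a somewhat larger input bound, see Remark III.1.

| | $m=1$ | $m\ge2$ |
|---|---|---|
| Sufficient bound of [1] | $<(1+2\gamma)^{-2}$ | $<(1+2\gamma)^{-2}$ |
| Exact limit for the scheme of [1], all stage costs | $2/(1+\gamma)$ | $1/\gamma^2$ |
| Exact limit with terminal constraint, zero initial error | $(1+\sqrt\gamma)^2/(1+\gamma)$ | $2/\gamma$ |

For several inputs, the bound of [1] can therefore be improved by a factor between four and nine, and no further. Its quadratic dependence on $\gamma$ survives exact model knowledge and arbitrarily long horizons, whereas a terminal constraint makes the dependence linear. We also find the exact limits for smaller input bounds.

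The value $1/\gamma^2$ cannot be reached by comparison with a model-free feedback when $\gamma>1$, see Remark III.2. We use Brouwer's theorem instead, to obtain an input that opposes the error at a future instant which itself depends on that input. The argument is in the spirit of Ważewski's retract principle [12]. Choosing the input from a future error value is familiar from implicit sliding-mode discretizations [13].

Section II fixes the system class and the control objective. Section III states the results, Section IV gives an example, and Section V concludes. The proofs are in the appendix.

**Nomenclature.** $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. $\mathcal B_r$ is the closed ball of radius $r$ about $0\in\mathbb R^m$, and $\Pi_r$ is the nearest-point projection onto it. $W^{1,\infty}$ is the space of bounded Lipschitz functions on $\mathbb R_{\ge0}$. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

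## II. System class and control objective

### A. System class

As in [1], with initial time zero, we study

$$\dot y(t)=f(\mathbf T(y)(t))+g(\mathbf T(y)(t))u(t),\qquad y|_{[-\sigma,0]}=y^0\in\mathcal C([-\sigma,0],\mathbb R^m),\tag{1}$$

where $\sigma\ge0$ and $u(t),y(t)\in\mathbb R^m$.

**Definition II.1.** We call (1) a *Lipschitz system* if the following hold.

- The maps $f:\mathbb R^q\to\mathbb R^m$ and $g:\mathbb R^q\to\mathbb R^{m\times m}$ are locally Lipschitz, and $\langle z,g(x)z\rangle>0$ for all $x$ and all $z\ne0$.
- The operator $\mathbf T:\mathcal C([-\sigma,\infty),\mathbb R^m)\to L^\infty_{\rm loc}(\mathbb R_{\ge0},\mathbb R^q)$ is causal and maps uniformly bounded sets of functions to uniformly bounded sets.
- For every $R>0$ there is $C>0$ such that, for all $y_1,y_2$ bounded by $R$ and almost all $t\in[0,R]$,
$$\|\mathbf T(y_1)(t)-\mathbf T(y_2)(t)\|\le C\max_{s\in[-\sigma,t]}\|y_1(s)-y_2(s)\|.$$

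**Remark II.1.** These Lipschitz conditions are stronger than those in [1]. They cover delays and locally Lipschitz, bounded-input bounded-state internal dynamics, but they exclude relays. Our counterexamples satisfy them, so the negative results apply to the class of [1] as well. As in [1], the gain $g$ need not be symmetric.

### B. Control objective

Let $y_{\rm ref},\psi\in W^{1,\infty}$ with $\inf\psi>0$, and put $e=y-y_{\rm ref}$. The objective is

$$y(t)\in\mathcal D_t:=\{y\in\mathbb R^m:\|y-y_{\rm ref}(t)\|\le\psi(t)\}\quad\text{and}\quad\|u(t)\|\le u_{\max}\tag{2}$$

for all $t\ge0$. An input is *admissible* on an interval if (2) holds there. We always assume $y^0(0)\in\mathcal D_0$.

**Definition II.2.** Fix $f_{\max}>0$ and $g_{\max}\ge g_{\min}>0$. A Lipschitz system belongs to the class $\mathcal N$ if, for every continuous extension $y$ of $y^0$ with $y(t)\in\mathcal D_t$ for all $t\geq0$,

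$$\|f(\mathbf T(y)(t))\|\le f_{\max},\quad\|g(\mathbf T(y)(t))\|\le g_{\max},\quad\langle z,g(\mathbf T(y)(t))z\rangle\ge g_{\min}\|z\|^2$$

for almost all $t$ and all $z\in\mathbb R^m$.

Every Lipschitz system admits such constants, and the bounds of [1] are expressed through the same three quantities. We set

$$F=f_{\max}+\|\dot y_{\rm ref}\|_\infty+\|\dot\psi\|_\infty,\qquad\tau_0=\frac{\inf\psi}F,\qquad\gamma=\frac{g_{\max}}{g_{\min}},\qquad\mu=\frac{g_{\min}u_{\max}}F .$$

Throughout we assume $\mu\ge1$. For constant $\psi$ and $y_{\rm ref}$ this is necessary, because otherwise a constant drift of norm $f_{\max}$ overpowers every input when $g=g_{\min}I$.

## III. Sampled-data MPC

A *partition* $\mathcal P$ is a sequence $0=t_0<t_1<\dots$ tending to infinity, and $|\mathcal P|=\sup_j(t_{j+1}-t_j)$. A *step input* is constant on each interval $[t_j,t_{j+1})$. We recall the scheme of [1].

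**Algorithm 1.** Choose a continuous stage cost $\ell(t,y,u)\ge0$, a time shift $\delta>0$, a horizon $T\ge\delta$, and a partition containing $\delta\mathbb N$. Set $\hat t=0$.

1. Measure the output up to time $\hat t$.
2. Among the step inputs that are admissible on $[\hat t,\hat t+T]$, compute a minimizer of
$$\int_{\hat t}^{\hat t+T}\ell(t,y(t),u(t))\,\mathrm dt.\tag{3}$$
3. Apply it on $[\hat t,\hat t+\delta)$, replace $\hat t$ by $\hat t+\delta$, and return to Step 1.

In [1], the output constraint is expressed equivalently by an infinite cost outside $\mathcal D_t$. The cost suggested there is

$$\ell(t,y,u)=\|y-y_{\rm ref}(t)\|^2+\lambda_u\|u\|^2.\tag{4}$$

The algorithm is *initially and recursively feasible* if every OCP it meets has a solution, whichever minimizers were chosen before. The closed loop then satisfies (2) for all $t\ge0$.

The critical step length is $\Theta\tau_0$, where

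$$\Theta=\begin{cases}\dfrac2{1+\gamma},&m=1,\\[2mm]\dfrac{4p(1-p)}{\gamma^2},&m\ge2,\end{cases}\qquad p=\max\left\{\frac12,\sqrt{\frac{\gamma^2-1}{\gamma^2\mu^2-1}}\right\},\tag{5}$$

with $p=1/2$ if $\gamma=1$. For $m\ge2$, we have $\Theta=1/\gamma^2$ exactly when $\mu\ge\sqrt{4-3/\gamma^2}$.

**Theorem III.1.** *Let system (1) belong to $\mathcal N$, let $\mu\ge1$, and let $|\mathcal P|\le\Theta\tau_0$. Then Algorithm 1 is initially and recursively feasible for every stage cost and every horizon $T\ge\delta$.*

The constant $\Theta$ cannot be increased for any value of $m$, $\gamma$ and $\mu$.

**Theorem III.2.** *Let $\psi$ be constant, $y_{\rm ref}=0$, $\mu\ge1$, and $t_j=j\tau$ with $\tau>\Theta\tau_0$.*

*(i) The class $\mathcal N$ contains a system $\dot y=d(t)+G(t)u$ with periodic, piecewise constant coefficients and $\|y(0)\|<\psi$ for which no step input is admissible on $[0,\tau]$.*

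*(ii) There are a system in $\mathcal N$ with $y(0)=0$ and a number $\lambda_0$ with the following property. For the cost (4) with any $\lambda_u>\lambda_0$, any $\delta\in\tau\mathbb N$ and any $T\ge\delta$, every run of Algorithm 1 reaches an infeasible OCP.*

The system and $\lambda_0$ in (ii) depend on $\tau$, but not on $T$ or $\delta$. To measure what is lost by omitting terminal conditions, put

$$\Theta^\circ=\frac{(1+\sqrt\gamma)^2}{1+\gamma}\quad\text{if }m=1,\qquad\Theta^\circ=\frac2\gamma\quad\text{if }m\ge2.$$

**Theorem III.3.** *(i) Let system (1) belong to $\mathcal N$, and let $e(0)=0$, $\mu\ge1$, $|\mathcal P|\le\Theta^\circ\tau_0$ and $T\in\delta\mathbb N$. Then Algorithm 1 with the additional constraint $e(\hat t+T)=0$ is initially and recursively feasible for every stage cost.*

*(ii) Let $\psi$ be constant, $y_{\rm ref}=0$, and $t_j=j\tau$ with $\tau>\Theta^\circ\tau_0$. Then $\mathcal N$ contains a system $\dot y=d(t)+G(t)u$ with periodic, piecewise constant coefficients whose output leaves the funnel for every initial value and every step input, bounded or not.*

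For $\Theta\tau_0<\tau\le\Theta^\circ\tau_0$, the system of Theorem III.2(ii) thus has a step input that is admissible for all time. Algorithm 1 is initially feasible on it and fails later. The contrast is greatest for $m\ge2$, $\gamma>1$ and $\mu=1$. Then $\Theta=0$, so no positive step length gives a guarantee for Algorithm 1, while the terminal constraint still permits $2\tau_0/\gamma$.

**Remark III.1.** For $\psi\equiv1$, the conditions of [1] read $\beta>2F/g_{\min}$, $\tau\le F/(F+g_{\max}\beta)^2$, and $u_{\max}\ge\beta/(1-F^2/(F+g_{\max}\beta)^2)$. They imply $\tau<\tau_0(1+2\gamma)^{-2}$ and $\mu>2$. This is the bound we compare with. In the arXiv text of [1], $\|\psi\|_\infty$ stands in the denominator of the lower bound on $\beta$, which appears to be a misprint. Read literally, it allows every $\tau<\tau_0(1+2\gamma/\psi^2)^{-2}$ for constant $\psi$. Theorem III.2 rules this out when $\gamma>1$ and $\psi$ is large.

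**Remark III.2.** Let $m\ge2$, $\gamma>1$, $y_{\rm ref}=0$, $\psi=f_{\max}=g_{\min}=1$ and $\|e(0)\|=1$. Suppose that the first input value $u$ is chosen from the bounds and $e(0)$ alone. Let $\cos\varphi=1/\gamma$, and consider the two gains that act as $\gamma\mathrm e^{\pm i\varphi}$ in a plane containing $u$ and $e(0)$, and as the identity on its orthogonal complement. If $u\ne0$, then for one of them $Gu$ makes an angle of at least $\varphi$ with $-e(0)$. Hence $\|e(0)+\tau Gu\|\ge\sin\varphi$, which also holds for $u=0$. A suitable constant drift adds $\tau$ to this norm. A model-free rule therefore needs $\tau\le1-\sqrt{1-\gamma^{-2}}<\gamma^{-2}$.

We outline the proofs. For Theorem III.1, suppose that every constant input violates the funnel during one step. Brouwer's theorem gives an input that opposes the error at the mean time of violation. The error then leaves the funnel, returns to the line spanned by the input, and leaves again. A geometric estimate shows that this takes longer than $\Theta\tau_0$.

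For Theorem III.2, a brief outward drift at the boundary forces a large input. The gain then changes, and the held input drives the error out elsewhere. For part (ii), the system first draws the error to the boundary and keeps it there until the critical step enters the horizon.

## IV. Example

Consider a planar system whose actuator frame is rotated by a known, varying angle:

$$\dot y=d(t)+\mathrm e^{i\vartheta(t)}u,\qquad|d|\le1,\quad|\vartheta|\le\pi/3,\quad\psi=1,\quad y_{\rm ref}=0.$$

Here $g_{\min}=1/2$, $\gamma=2$ and $\tau_0=1$. The bounds of [1] require $\tau<0.04$ and $u_{\max}>25/6$. Formula (5) gives the following limits, rounded down.

| $u_{\max}$ | $2$ | $2.1$ | $2.5$ | $3$ | $\ge\sqrt{13}$ |
|---|---|---|---|---|---|
| largest $\tau$ | $0$ | $0.058$ | $0.184$ | $0.237$ | $0.25$ |

With the terminal constraint and $y(0)=0$, the step length $\tau=1$ is guaranteed already for $u_{\max}=2$.

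The origin of the value $1/4$ is easy to see. Start at $y(0)=1$, with $d=1$ and $\vartheta=\pi/3$ for a very short time. This forces $\operatorname{Re}(\mathrm e^{i\pi/3}u)\le-1$. Then switch to $d=\mathrm e^{i\pi/3}$ and $\vartheta=-\pi/3$. The component of $y$ along $\mathrm e^{i\pi/3}$ starts near $1/2$ and grows at the rate $1-\operatorname{Re}(\mathrm e^{i\pi/3}u)\ge2$.

## V. Conclusion

For Lipschitz systems with relative degree one, we determined the optimal trade-off between step length and input bound in the feasibility theorem of [1]. We also determined the exact gain from a terminal constraint at zero initial error.

The positive results hold for time-varying funnels and references, whereas optimality is proved for constant funnels, zero reference and uniform sampling. The limits are worst-case values, so a particular system or stage cost may allow longer steps. Discontinuous operators and higher relative degree are not covered.

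## Appendix

We measure the output in units of $\inf\psi$, time in units of $\tau_0$, and the input in units of $F/g_{\min}$. Then

$$\tau_0=F=g_{\min}=1,\quad g_{\max}=\gamma,\quad u_{\max}=\mu,\quad\psi\ge1,\quad L:=\|\dot\psi\|_\infty<1.$$

Up to a positive factor, this changes the cost (4) only by rescaling $\lambda_u$.

The bounds of Definition II.2 are available only inside the funnel. We therefore introduce the *projected system*, in which $\mathbf T(y)$ is replaced by $\mathbf T(Py)$. Here $(Py)(t)$ is the point of $\mathcal D_t$ nearest to $y(t)$ for $t\ge0$, and $Py=y^0$ on $[-\sigma,0]$.

**Lemma A.1.** *For every step input, the projected system has a unique global solution. On compact time intervals, it depends continuously on the input values in the supremum norm. Its error satisfies, almost everywhere,*

$$\dot e=d(t)+G(t)u,\qquad\|d\|\le1-L,\quad\|G\|\le\gamma,\quad\langle z,Gz\rangle\ge\|z\|^2\ \text{ for all }z,\tag{6}$$

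*where $d$ and $G$ depend on the trajectory. The projected system and (1) have the same admissible inputs, with the same outputs. The OCP (3), with or without the terminal constraint, has a solution whenever it is feasible.*

*Proof.* The map $P$ is pointwise nonexpansive, and the functions $Py$ are continuous and uniformly bounded. Hence $\mathbf T(Py)$ takes values in a fixed compact set, on which $f$ and $g$ are Lipschitz. On compact time intervals, the right-hand side is thus bounded and globally Lipschitz with respect to the past of $y$. Picard iteration and Gronwall's inequality give existence, uniqueness and continuity. Definition II.2 gives (6).

Solutions of (1) are unique by the same Gronwall argument, and both equations agree while the output stays in the funnel. Finally, the feasible inputs of an OCP form a closed and bounded subset of a finite-dimensional space, on which the cost is continuous. ∎

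From now on we work with the projected system. We use the following immediate property of the projection:

$$u=\Pi_k(u-x)\quad\Longrightarrow\quad x=0,\ \text{ or }\ \|u\|=k\text{ and }x\text{ is a positive multiple of }-u.\tag{7}$$

For $m=1$, put $w=\gamma$. For $m\ge2$, define $\varphi,\omega\in[0,\pi/2)$, $w>0$ and $\xi^\star,\zeta\in\mathbb C$ by

$$\cos\varphi=\frac1\gamma,\qquad\xi^\star=1+i\,\frac{\tan\varphi}p=w\,\mathrm e^{i\omega},\qquad\zeta=\mathrm e^{2i\varphi}-\Theta\xi^\star .$$

In both cases let $k=w/\gamma$.

**Lemma A.2.** *We have $1\le k\le\mu$ and $\Theta(1+w)\le2$. For $m\ge2$, moreover, $\omega\ge\varphi$, $w=\gamma\mu$ if $p>1/2$, and*

$$|\zeta|=1-\Theta,\qquad\zeta=c_1\xi^\star-c_2,\qquad c_1=\frac{2p(2p-1)}{\gamma^2}\ge0,\quad c_2=1-\frac{2(1-p)}{\gamma^2}\ge0.\tag{8}$$

*Proof.* The case $m=1$ is clear, so let $m\ge2$. The claims on $k$, $\omega$ and $w$ follow from $w^2=1+(\gamma^2-1)/p^2$, from $p\le1$, and from (5).

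Both $\zeta$ and $c_1\xi^\star-c_2$ have real part $(2-4p+4p^2)/\gamma^2-1$ and imaginary part $(2p-1)\sin2\varphi$. Expanding the square gives

$$|\zeta|^2-(1-\Theta)^2=4\Theta\sin^2\varphi\,\Big(1-\frac1p+\frac{1-p}p\Big)=0.$$

Since $\Theta\le1$, this proves (8). Lastly, $\Theta w-1\le|\zeta|=1-\Theta$. ∎

The next lemma is the main estimate.

**Lemma A.3.** *Let $e$ satisfy (6) on $[a,b]$ with a constant input $u\in\mathcal B_k$, where $b-a\le\Theta$ and $\|e(a)\|\le\psi(a)$. Suppose that $u=\Pi_k(u-e(s))$ for some $s\in(a,b)$. Then $\|e\|>\psi$ cannot occur both before and after $s$.*

*Proof.* Assume that it does. Let $s_1<s$ be the infimum of the violation times, and let $s_2>s$ be a violation time. Put $l_1=s-s_1$, $l_2=s_2-s$ and $l=l_1+l_2\le\Theta$. Then

$$r:=\|e(s_1)\|=\psi(s_1)\ge1,\qquad\|e(s_2)\|>r-Ll.\tag{9}$$

*Step 1: Two simple cases.* Suppose $e(s)=0$. As $\|\dot e\|\le1-L+w$, (9) gives $2r-Ll<l(1-L+w)$. Thus $2<\Theta(1+w)$, contrary to Lemma A.2. By (7), we may therefore assume

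$$\|u\|=k,\qquad n:=-u/k,\qquad e(s)=zn\quad\text{with }z>0.$$

If $m=1$, then $k=1$ and $n\dot e\le-L$. Both $ne$ and $ne-\psi$ are nonincreasing, so $0<ne\le\psi$ on $[a,s]$. This excludes a violation before $s$. From now on let $m\ge2$.

*Step 2: The possible velocities.* By (6), $-G(t)u$ lies in the compact convex set

$$K=\{v:\langle v,n\rangle\ge w\cos\varphi,\ \|v\|\le w\}.$$

Let $v\in K$, and let $h$ be a unit vector at angle $\beta\in[0,\pi]$ to $n$. Then

$$\langle v,h\rangle\ge w\cos(\beta+\varphi)\quad\text{if }\beta\le\pi/2,\tag{10}$$

$$\langle v,h\rangle\le w\cos(\beta-\varphi)\quad\text{if }\beta\ge\varphi.\tag{11}$$

Indeed, the component of $v$ orthogonal to $n$ has norm at most $w\sin\varphi$. This gives (10), and it gives (11) for $\beta\ge\pi/2$. For $\varphi\le\beta\le\pi/2$, the angle between $v$ and $n$ is at most $\varphi$. The angle between $v$ and $h$ is then at least $\beta-\varphi$, and (11) follows from $\|v\|\le w$.

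*Step 3: The first exit is away from the axis.* Let $\alpha$ be the angle between $e(s_1)$ and $n$, and put $\theta=\omega-\varphi\ge0$. We claim that $\alpha\ge\theta$. Otherwise, the angle between $e(t)$ and $n$ stays below $\theta$ near $s_1$. There, (10) and $w\cos\omega=1$ yield

$$\tfrac{\mathrm d}{\mathrm dt}\|e\|\le1-L-w\cos\omega=-L\le\dot\psi$$

almost everywhere. No violation then occurs just after $s_1$, which contradicts the definition of $s_1$.

*Step 4: The two parts of the trajectory.* Averaging (6) over $[s_1,s]$ and $[s,s_2]$ gives $v_1,v_2\in K$ and $d_1,d_2\in\mathcal B_{1-L}$ with

$$e(s_1)=zn+l_1(v_1-d_1),\qquad e(s_2)=zn-l_2(v_2-d_2).$$

Write $l_2w\mathrm e^{i\varphi}-z=R\mathrm e^{i\beta}$ with $R\ge0$ and $\beta\in[\varphi,\pi]$. Then

$$\|zn-l_2v_2\|^2\le z^2-2zl_2w\cos\varphi+l_2^2w^2=R^2,$$

and $R=l_2w\cos(\beta-\varphi)-z\cos\beta$. Hence, by (9),

$$r-Ll<l_2\big(1-L+w\cos(\beta-\varphi)\big)-z\cos\beta.\tag{12}$$

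Next let $\beta'=\max\{\alpha,\beta\}$. In a plane containing $n$ and $e(s_1)$, choose a unit vector $h$ at angle $\beta'$ to $n$ and at angle $\beta'-\alpha$ to $e(s_1)$. Taking the inner product of $e(s_1)$ with $h$ and using (11), we obtain

$$r\cos(\beta'-\alpha)\le l_1\big(1-L+w\cos(\beta'-\varphi)\big)+z\cos\beta'.$$

The right-hand side does not decrease when $\beta'$ is replaced by $\beta$. On the left, $\cos(\beta'-\alpha)\ge\cos(\beta-\theta)$. This is trivial if $\beta'=\alpha$, and otherwise it follows from $0\le\beta-\alpha\le\beta-\theta\le\pi$. Therefore

$$r\cos(\beta-\theta)\le l_1\big(1-L+w\cos(\beta-\varphi)\big)+z\cos\beta.\tag{13}$$

*Step 5: The contradiction.* In the sum of (12) and (13), both $z$ and $L$ cancel:

$$r\big(1+\cos(\beta-\theta)\big)<l\big(1+w\cos(\beta-\varphi)\big).$$

The left-hand side is nonnegative, so the bracket on the right is positive. We may thus replace $r$ by $1$ and $l$ by $\Theta$. This gives

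$$1-\Theta<\big\langle\mathrm e^{i\beta},\Theta w\mathrm e^{i\varphi}-\mathrm e^{i\theta}\big\rangle\le|\Theta w\mathrm e^{i\varphi}-\mathrm e^{i\theta}|=|\zeta|,$$

where the equality holds because $\varphi-\theta=2\varphi-\omega$. This contradicts (8). ∎

### Proof of Theorem III.1

*Step 1: One interval.* Suppose that an admissible step input has been applied up to $a=t_j$, and let $b=t_{j+1}$. For $u\in\mathcal B_k\subseteq\mathcal B_\mu$, let $e(\cdot;u)$ be the resulting error on $[a,b]$. Assume that no such $u$ is admissible. Then the continuous function

$$V(t,u)=\max\{0,\|e(t;u)\|-\psi(t)\}$$

has a positive integral over $[a,b]$ for every $u\in\mathcal B_k$. By Lemma A.1, the mean violation time

$$s(u)=\frac{\int_a^bt\,V(t,u)\,\mathrm dt}{\int_a^bV(t,u)\,\mathrm dt}$$

is continuous in $u$. Since it is a weighted mean, there are violation times strictly before and strictly after $s(u)$.

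By Brouwer's theorem, the continuous map $u\mapsto\Pi_k\big(u-e(s(u);u)\big)$ of $\mathcal B_k$ into itself has a fixed point. This contradicts Lemma A.3.

*Step 2: Induction.* By Step 1, every admissible step input on $[0,t_j]$ has an admissible continuation for all time. Each $\hat t$ is a partition point, and each applied input is admissible. Hence every OCP is feasible, and it has a solution by Lemma A.1. ∎

### Proof of Theorem III.2

Now $\psi=1$, $L=0$ and $e=y$. Put $\bar y=(1,0,\dots,0)^\top$. For $m\ge2$ we write $\mathbb R^m=\mathbb C\times\mathbb R^{m-2}$. Complex vectors lie in the first factor. A complex gain acts by multiplication on the first factor and as the identity on the second. The gains $\gamma\mathrm e^{\pm i\varphi}$ satisfy the bounds in (6).

*Step 1: Two incompatible conditions.* We find gains $G_1,G_2$ satisfying the bounds in (6), and a unit vector $\bar d$, such that no $u\in\mathcal B_\mu$ satisfies both

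$$1+\langle\bar y,G_1u\rangle\le0\qquad\text{and}\qquad\|\bar y+\tau(\bar d+G_2u)\|\le1.\tag{14}$$

If $m=1$ or $\gamma=1$, then $\Theta=2/(1+\gamma)$. Take $G_1=I$, $G_2=\gamma I$ and $\bar d=-\bar y$. By the first condition, the first coordinate of the vector in the second condition is at most $1-\tau(1+\gamma)<-1$.

Now let $m\ge2$ and $\gamma>1$. If $\mu=1$, we increase $\mu$ slightly within this step, keeping $\tau>\Theta$. We may thus assume $0<\Theta<1$. Put

$$\nu=\frac\zeta{1-\Theta},\qquad G_1=\gamma\mathrm e^{i\varphi},\qquad G_2=\gamma\mathrm e^{-i\varphi},\qquad\bar d=\mathrm e^{-2i\varphi}\nu .$$

By (8), $|\nu|=1$. Suppose that $u$ satisfies (14), and let $\xi$ be the complex component of $-G_1u$. Then

$$\operatorname{Re}\xi\ge1,\qquad|\xi|\le\gamma\mu,\qquad|\mathrm e^{2i\varphi}+\tau(\nu-\xi)|\le1.$$

By Lemma A.2, either $c_1=0$ or $|\xi^\star|=\gamma\mu$. In both cases

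$$\langle\zeta,\xi-\xi^\star\rangle=c_1\langle\xi^\star,\xi-\xi^\star\rangle-c_2(\operatorname{Re}\xi-1)\le0.$$

It follows that

$$1\ge\langle\nu,\mathrm e^{2i\varphi}+\tau(\nu-\xi)\rangle\ge\langle\nu,\mathrm e^{2i\varphi}-\tau\xi^\star\rangle+\tau=:\chi(\tau).$$

The function $\chi$ is affine, and $\chi(\Theta)=1$. Moreover $\chi(0)<1$, since $\nu=\mathrm e^{2i\varphi}$ would imply $\xi^\star=\mathrm e^{2i\varphi}$, whereas $|\xi^\star|\ge\gamma>1$. Hence $\chi(\tau)>1$, a contradiction.

*Step 2: Proof of (i).* For $0<\varepsilon\le\min\{1/2,\tau/4\}$, define

$$(d^\star,G^\star)(t)=\begin{cases}(0,G_1),&0\le t<\varepsilon^2,\\(\bar y,G_1),&\varepsilon^2\le t<\varepsilon,\\(\bar d,G_2),&\varepsilon\le t<\tau.\end{cases}$$

We claim that, for small $\varepsilon$, no constant $u\in\mathcal B_\mu$ keeps the solution of $\dot y=d^\star+G^\star u$, $y(0)=\bar y$, in $\mathcal B_1$ on $[0,\tau]$. Otherwise there are such inputs $u_\varepsilon$ along a sequence $\varepsilon\to0$, and we may assume $u_\varepsilon\to u$. The inequality $\langle\bar y,y(\varepsilon)\rangle\le1$ reads $1-\varepsilon+\langle\bar y,G_1u_\varepsilon\rangle\le0$. Also $y(\tau)\to\bar y+\tau(\bar d+G_2u)$. So $u$ satisfies (14), which is impossible.

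Fix such an $\varepsilon$. By compactness, $\min_{u\in\mathcal B_\mu}\max_{t\le\tau}\|y(t)\|>1$. The claim therefore persists for initial values near $\bar y$, including interior points of $\mathcal B_1$. We extend the coefficients periodically.

To write this system in the form (1), let $\kappa(x)=\min\{1,\max\{0,x\}\}$. Let $\mathbf T(y)(t)=(d,\iota)$ consist of the current drift and an index $\iota\in\{0,1\}$ for the current gain. Put $f(d,\iota)=d$ and $g(d,\iota)=G_1+\kappa(\iota)(G_2-G_1)$. The same representation applies to all systems constructed below.

*Step 3: The system for (ii).* Call the interval $[j\tau,(j+1)\tau)$ *hard* if $j$ is a positive perfect square, and *soft* otherwise. In local time, the gain is $G^\star$ on every interval. On hard intervals the drift is $d^\star$.

On a soft interval, put $\eta=1/(8\gamma)$ and

$$x=y(j\tau),\quad v=\varepsilon^{-2}G_1^{-1}\big(y(j\tau+\varepsilon^2)-x\big),\quad\kappa_1=\kappa\Big(\frac{\|v\|}\eta\Big),\quad\kappa_2=\kappa\Big(\frac{\|v\|}\eta-1\Big),$$

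$$D=\frac1{\tau-\varepsilon}\Big(\Pi_{\tau/4}(\bar y-x)-(\varepsilon-\varepsilon^2)\kappa_1\bar y-\int_0^\tau G^\star(t)v\,\mathrm dt\Big).$$

On the three subintervals of Step 2, the drift is, in this order,

$$0,\qquad\kappa_1\bar y,\qquad(1-\kappa_2)\Pi_1(D)+\kappa_2\bar d.$$

It has norm at most one and is a Lipschitz function of two past output values. So the system belongs to $\mathcal N$. It has no memory across partition points, and $v$ equals the held input $u$. Soft intervals have three properties.

**(a)** *If $\|u\|\le\eta$, the interval ends at $\Lambda(x):=x+\Pi_{\tau/4}(\bar y-x)$.* Indeed, $\kappa_2=0$ and $\|D\|\le(\tau/4+\tau/4+\tau/8)/(3\tau/4)<1$, so the last drift value is $D$.

**(b)** *The input $u=0$ is admissible from every $x\in\mathcal B_1$.* The output then stays on the segment from $x$ to $\bar y$.

**(c)** *From $x=\bar y$, only $u=0$ is admissible.* If $\|u\|\ge2\eta$, the drift equals $d^\star$ and Step 2 applies. If $0<\|u\|\le2\eta$, then $\kappa_1\ge4\gamma\|u\|$, and so

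$$\langle\bar y,y(j\tau+\varepsilon)\rangle\ge1+\tfrac\varepsilon2\cdot4\gamma\|u\|-\varepsilon\gamma\|u\|>1.$$

Let $N=\lceil8/\tau\rceil$, so that $\Lambda^N(x)=\bar y$ for all $x\in\mathcal B_1$. Set $\lambda_0=(N+1)/\eta^2$ and let $\lambda_u>\lambda_0$.

*Step 4: Optimal inputs are small.* Suppose that $[\hat t,\hat t+T)$ meets only soft intervals. We show that all values of an optimal input have norm at most $\eta$.

Otherwise, let $j$ be the last index in the horizon with $\|u_j\|>\eta$. Replace $u_j,\dots,u_{j+N}$ by zero, as far as they belong to the horizon. By (b), the new input is admissible on these intervals. If the horizon extends further, then by (a) the old and new outputs both equal $\bar y$ at time $(j+N+1)\tau$, and they agree afterwards. The new input is thus feasible.

Let $l>0$ be the length of the part of interval $j$ within the horizon. The outputs differ during a time of at most $(N+1)l$, and both lie in $\mathcal B_1$. The new cost minus the old cost is therefore at most $(N+1)l-\lambda_u\eta^2l<0$. This contradicts optimality.

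*Step 5: Every run fails.* Suppose that a run never meets an infeasible OCP. By Lemma A.1 it continues forever, and its input is admissible for all time.

Choose a stretch of soft intervals longer than $\delta+N\tau+T$. It contains $N$ consecutive intervals whose inputs come from OCPs with horizons inside the stretch. By Step 4 and (a), the output equals $\bar y$ after these intervals. By (c) and (a), it still equals $\bar y$ when the next hard interval begins. By Step 2, no input is admissible there, a contradiction. ∎

### Proof of Theorem III.3

*Step 1: Returning to zero.* Let $[a,b]$ be a partition interval of length $l\le\Theta^\circ$. Suppose that an admissible input has led to $e(a)=0$. By Brouwer's theorem, $u\mapsto\Pi_1(u-e(b;u))$ has a fixed point $u\in\mathcal B_1\subseteq\mathcal B_\mu$.

If $\|u\|=1$, then (6) gives $\langle u,\dot e\rangle\ge0$, so $e(b)$ is not a positive multiple of $-u$. Hence $e(b)=0$ by (7).

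*Step 2: The error between the samples.* We show that $\|e(t)\|\le l/\Theta^\circ\le1\le\psi(t)$ on $[a,b]$.

Let $m\ge2$. By (6), $\|Gu-\gamma^2u\|^2\le\gamma^2(\gamma^2-1)\|u\|^2$, which is the classical contraction estimate of [14]. The Cauchy–Schwarz inequality then gives

$$\|\dot e-\gamma^2u\|^2\le\Big(1+\sqrt{\gamma^2-1}\,\gamma\|u\|\Big)^2\le\gamma^2\big(1+\gamma^2\|u\|^2\big).$$

We integrate and use $\int_a^b\dot e\,\mathrm dt=0$ to obtain $\int_a^b\|\dot e\|^2\,\mathrm dt\le\gamma^2l$. Consequently $2\|e(t)\|\le\int_a^b\|\dot e\|\,\mathrm dt\le\gamma l$.

Let $m=1$. By symmetry we may assume $0\le u\le1$, so that $-(1-u)\le\dot e\le1+\gamma u$. If $u=1$, then $e$ is monotone and hence zero. Otherwise, the passage from $0$ to $e(t)$ and back requires

$$l\ge|e(t)|\Big(\frac1{1-u}+\frac1{1+\gamma u}\Big)\ge|e(t)|\,\frac{(1+\sqrt\gamma)^2}{1+\gamma}.$$

The last step is the Cauchy–Schwarz inequality together with $\gamma(1-u)+(1+\gamma u)=1+\gamma$.

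*Step 3: Proof of (i).* By Steps 1 and 2, an admissible input with zero error at a partition point has an admissible continuation with zero error at all later partition points. The first OCP is therefore feasible. At each later time, the remainder of the previous minimizer followed by such a continuation is feasible. Lemma A.1 provides the minimizers.

*Step 4: Proof of (ii).* Here $\psi=1$ and $e=y$. We choose two pairs $(d_A,G_A)$ and $(d_B,G_B)$ within the bounds (6), a fraction $\rho\in(0,1)$, and a vector $u^\star$ such that

$$\rho(d_A+G_Au^\star)=-(1-\rho)(d_B+G_Bu^\star)=:\Delta,\qquad\|\Delta\|=1/\Theta^\circ.\tag{15}$$

For $m\ge2$, take

$$\rho=\tfrac12,\quad G_{A,B}=\gamma\mathrm e^{\pm i\varphi},\quad d_{A,B}=-\sin\varphi\pm i\cos\varphi,\quad u^\star=\sin\varphi,$$

which gives $\Delta=i\gamma/2$. For $m=1$, take

$$\rho=\frac1{1+\sqrt\gamma},\quad(d_A,G_A)=(1,\gamma),\quad(d_B,G_B)=(-1,1),\quad u^\star=\frac{\sqrt\gamma-1}{\gamma+\sqrt\gamma},$$

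which gives $\Delta=(1+\gamma)/(1+\sqrt\gamma)^2$.

Each sampling interval consists of a phase $A$ of length $\rho\tau$ and a phase $B$ of length $(1-\rho)\tau$. The order is $AB$ for even $j$ and $BA$ for odd $j$. Suppose that a step input keeps $y$ in $\mathcal B_1$ for all time, and let $\bar u_M$ be the mean of its first $2M$ values. By (15),

$$y(2M\tau)-y(0)=2M\tau\big(\rho G_A+(1-\rho)G_B\big)(\bar u_M-u^\star).$$

The left-hand side is bounded and the matrix is invertible, so $\bar u_M\to u^\star$.

The phases $B$ in $[0,2M\tau]$ merge into $M$ intervals. On each of them, $y$ changes by a vector of norm at most $2$. These increments sum to $2M\tau(1-\rho)(d_B+G_B\bar u_M)$. Dividing by $2M$ and letting $M\to\infty$ gives $\tau\|\Delta\|\le1$. This contradicts $\tau>\Theta^\circ$. ∎
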